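# Neural Tangent Kernel of Matrix Product States: Convergence from a Single Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give a short proof of the theorem of Guo and Draper that the Neural Tangent Kernel (NTK) of Matrix Product States (MPS) converges to a deterministic matrix, at initialization and throughout training, as the bond dimensions grow. The proof rests on one observation: the NTK is a polynomial of fixed degree in Gaussian variables, and such a polynomial, if its variance is small, stays close to its mean on a whole ball around the random point. The training phase therefore reduces to the variance at time zero, which is a count of Wick pairings. No central limit theorem, operator norm estimate or Grönwall inequality is needed. The bond dimensions may grow sequentially or jointly, at arbitrary relative rates, and the error is at most of the order of the inverse of the smallest one. Lazy training and the Gaussian Process (GP) limit follow in a few lines.

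## 1 Introduction

Tensor networks represent a large tensor by contracting small ones. Matrix Product States, in which the small tensors form a chain, come from quantum many-body physics and are used as learning models in both supervised [17] and generative [9] tasks. The convergence of randomly initialized tensor networks to Gaussian Processes has been studied in several settings [6, 18, 19].

The training dynamics of MPS were studied by Guo and Draper [7]. Their main result says that, in the infinite bond dimensional limit, the NTK converges to an explicit matrix at initialization [7, Theorem 3.1] and keeps this value during training [7, Theorem 3.4].

In this paper, we prove both statements from one second-moment computation. In Section 2, we write the NTK as a polynomial in rescaled tensors. In Section 3, we state the two theorems and the lemma that connects them. Section 4 treats the GP limit, regression and Born Machines. The complete proof of the main result consists of Section 2 and Appendices A and B.

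### 1.1 Constancy of the NTK in Neural Networks and MPS

For fully-connected networks, Jacot, Gabriel and Hongler [10] prove that the NTK is constant during training by an induction on the depth and a Grönwall argument. Later proofs bound the variation of the Jacobian [12] or the norm of the Hessian [13] on a ball, using operator norms of the random weight matrices. In these approaches, the training phase needs its own estimates on the architecture. For MPS there is a further obstacle: the operator norms of the initial tensors are unbounded when neighboring bond dimensions are far apart, as they are in a sequential limit. Dyer and Gur-Ari [3] bound the variance of the NTK of deep linear networks by Wick pairings. Their treatment of gradient flow assumes that a Taylor series in time can be exchanged with the large width limit.

The argument in [7], the only earlier one for this theorem that we know of, has three stages. These are an induction along the chain with a central limit theorem at each bond, a law of large numbers for the initial kernel, and a lemma stating that each tensor entry moves little. The proof of that lemma uses the law of the gradient at time zero only, and the step from the lemma to the kernel is not written out. This step does need an argument: doubling all $n$ tensors changes each entry by a vanishing amount, but multiplies the NTK by $4^{n-1}$. We use none of the three stages.

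Our tools are known ones.

- Counting pairings by their "domain walls" is standard for random MPS [8, 11] and is close to the calculation in [3].
- Lemma 3.4 combines Taylor's formula with the $L^2$ Bernstein–Markov inequality in Gauss space [4, Remark 4], whose one-line proof we repeat. Controlling a Gaussian polynomial near a random point through its successive derivatives is familiar from work on polynomial threshold functions [15].
- The first-exit argument is the usual one in lazy training [1, 2].

The simplification comes from applying the polynomial estimate to the kernel itself. The only structural facts about MPS needed for training are then the degree of the kernel and its first two moments at time zero.

### 1.2 Preliminaries and Notation

We use the model of [7]. Fix a chain length $n\ge2$ and bond dimensions $D_1,\dots,D_n$, with site indices read cyclically. (For $n=1$ the model is linear and its NTK equals the limit below exactly.) Fix a finite set $\mathcal X$ of inputs $x=(x_1,\dots,x_n)$, containing the training inputs and any test inputs of interest. Each coordinate $x_k$ has a finite-dimensional real feature vector $\phi(x_k)=(\phi^s(x_k))_s$. Since $\mathcal X$ is finite, this allows any Mercer kernel at each site.

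The MPS function is

$$
\Psi(x)=\sum_{s_1,\dots,s_n}\operatorname{tr}\big(A_1^{s_1}\cdots A_n^{s_n}\big)\prod_{k=1}^n\phi^{s_k}(x_k),\qquad A_k^s\in\mathbb R^{D_k\times D_{k+1}}.
$$

The tensor $A_k$ has learning rate $\eta_k=(D_kD_{k+1})^{-1/2}$. At time zero all entries are independent, and those of $A_k$ have law $\mathcal N(0,\sigma_k^2\eta_k)$ with $\sigma_k>0$ fixed.

For arrays, a dot and $|\cdot|$ denote the Euclidean inner product and norm. For functions on $\mathcal X$, we write $\langle f,g\rangle=\sum_xp^{\rm in}(x)f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$, where $p^{\rm in}$ is the input distribution. The training flow and the NTK are

$$
\dot A_k=\eta_k\Big\langle d_t,\frac{\partial\Psi}{\partial A_k}\Big\rangle,\qquad
K(x,x')=\sum_{k=1}^n\eta_k\,\frac{\partial\Psi(x)}{\partial A_k}\cdot\frac{\partial\Psi(x')}{\partial A_k}.\tag{1}
$$

The training direction $d_t:\mathcal X\to\mathbb R$ is integrable in $t$. It may depend in any way on the initialization and on the bond dimensions. A subscript $t$ denotes the value along the flow. With $\kappa_k(x,x')=\phi(x_k)\cdot\phi(x'_k)$, the limiting kernel of [7] is

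$$
K_\infty=\sum_{k=1}^n\kappa_k\prod_{l\ne k}\sigma_l^2\kappa_l .
$$

Our bounds depend on the bond dimensions only through

$$
\varepsilon=\max_{k\ne l}\,(D_kD_l)^{-1/2}\le\frac1{\min_kD_k}.
$$

By "the limit" we mean either the joint limit $\min_kD_k\to\infty$ or the sequential limit of [7], taken in any order. We write $\limsup$ for the corresponding joint or iterated upper limit, so that $\limsup\varepsilon=0$ in every case. A random variable $X$ tends to zero in probability if $\limsup\mathbb P(|X|>\delta)=0$ for all $\delta>0$. It is bounded in probability if $\limsup\mathbb P(|X|>L)\to0$ as $L\to\infty$.

## 2 MPS as Polynomials in Gaussian Tensors

### 2.1 Rescaled Dynamics

Put $W_k=\eta_k^{-1/2}A_k$, and let $\nabla$ be the gradient with respect to $W=(W_1,\dots,W_n)$. The initial entries of $W_k$ have law $\mathcal N(0,\sigma_k^2)$, whatever the bond dimensions. Since $\partial/\partial W_k=\eta_k^{1/2}\,\partial/\partial A_k$, equation (1) and the chain rule give

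$$
\dot W=\langle d_t,\nabla\Psi\rangle,\qquad K(x,x')=\nabla\Psi(x)\cdot\nabla\Psi(x'),\qquad \dot\Psi_t(x)=\langle d_t,K_t(x,\cdot)\rangle.\tag{2}
$$

### 2.2 The Kernel as a Sum over Open Chains

Let $N=D_1\cdots D_n$ and $M_k(x)=\sum_s\phi^s(x_k)W_k^s$. Because $\prod_k\eta_k=1/N$, we have

$$
\Psi(x)=N^{-1/2}\operatorname{tr}\big(M_1(x)\cdots M_n(x)\big).
$$

Removing site $k$ leaves the open chain $P_k=M_{k+1}\cdots M_nM_1\cdots M_{k-1}$, and $\partial\Psi(x)/\partial W_k^s=N^{-1/2}\phi^s(x_k)P_k(x)^{\mathsf T}$. Therefore

$$
K=\sum_{k=1}^n\kappa_kG_k,\qquad G_k(x,x')=\frac1N\,P_k(x)\cdot P_k(x').\tag{3}
$$

In particular, $K(x,x')=K(x,x';W)$ is a polynomial in $W$ of degree at most $2n-2$.

## 3 NTK of MPS in the Infinite Bond Dimensional Limit

### 3.1 The Kernel at Initialization

Our first theorem gives the mean and bounds the variance of the initial kernel.

**Theorem 3.1.** *There is a constant $C$, independent of the bond dimensions, such that for all $x,x'\in\mathcal X$,*

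$$
\mathbb E\,K_0(x,x')=K_\infty(x,x'),\qquad \operatorname{Var}K_0(x,x')\le C\varepsilon^2 .
$$

*In particular, $K_0\to K_\infty$ in probability.*

**Remark 3.2.** The rate cannot be improved in general. For $n=2$, the variable $K_0(x,x)$ is an average of $D_1D_2=\varepsilon^{-2}$ independent copies of one random variable. The theorem is proved in Appendix A.

### 3.2 The Kernel during Training

We now state the main theorem. Parts (a) and (b) are the two assertions of [7, Theorem 3.4]. Part (c) is the lazy training statement [7, Lemma 3.5], for whole tensors instead of single entries.

**Theorem 3.3.** *Let $T>0$, and assume that $I_T=\int_0^T\|d_t\|\,dt$ is bounded in probability. Then, in the limit, the flow exists on $[0,T]$ with probability tending to one, and the following quantities tend to zero in probability:*

$$
\begin{aligned}
&\text{(a)}\quad \sup_{t\le T}\ \max_{x,x'}\ |K_t(x,x')-K_\infty(x,x')|,\\
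&\text{(b)}\quad \max_x\int_0^T\big|\dot\Psi_t(x)-\langle d_t,K_\infty(x,\cdot)\rangle\big|\,dt,\\
&\text{(c)}\quad \sup_{t\le T}\ \max_k\ |A_k(t)-A_k(0)|.
\end{aligned}
$$

*More precisely, (a) and (b) are $O(\varepsilon)$ in probability, and (c) is $O(\sqrt\varepsilon)$ in probability.*

To pass from Theorem 3.1 to Theorem 3.3 we use the following lemma. Its bound does not depend on the number of variables.

**Lemma 3.4.** *Let $Z$ be a vector of independent centered Gaussian variables with standard deviations at least $\sigma>0$. For every polynomial $F$ of degree at most $q$ and every $R>0$,*

$$
\mathbb E\sup_{|h|\le R}F(Z+h)^2\le e^{2R\sqrt q/\sigma}\ \mathbb E\,F(Z)^2 .
$$

Applied to $F=K-K_\infty$, the lemma shows that the kernel is close to $K_\infty$ on a whole ball around the initial tensors. The kernel also bounds the speed of the flow, so the flow cannot leave a large enough ball. Both proofs are in Appendix B.

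**Remark 3.5.** In [7] the hypothesis is written as boundedness of $\int_0^Td_t(\cdot)\,dt$, with no norm displayed. We read it as in [10, Theorem 2], on which it is modeled, with the norm inside the integral. Some such reading is necessary: Appendix C shows that the conclusion can fail if only the signed integrals are bounded.

**Remark 3.6.** The proofs use only that $\varepsilon\to0$, which allows one bond dimension to stay fixed. They therefore also cover open chains, where $D_1=1$.

## 4 Applications

### 4.1 The Gaussian Process Limit

The GP limit is the starting point of [7]. Here it is a consequence of the variance bound.

**Proposition 4.1.** *In the limit, $(\Psi_0(x))_{x\in\mathcal X}$ converges in law to a centered Gaussian vector with covariance $\Sigma=\prod_k\sigma_k^2\kappa_k$.*

This is the covariance computed in the proof of [7, Theorem 2.1].

### 4.2 Regression and Born Machines

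The two objectives considered in [7] are

$$
\mathcal L=\sum_i\big(\Psi(x^{(i)})-y^{(i)}\big)^2\qquad\text{and}\qquad
\mathcal L=-\sum_i\log\frac{\Psi(x^{(i)})^2}{\sum_{x\in\mathcal X}\Psi(x)^2}.
$$

In the second, $\mathcal X=\{0,1\}^n$ and $\phi(z)=2^{-1/2}(z,1-z)$. For both, the constancy of the kernel needs no assumption on the training direction.

**Proposition 4.2.** *For the gradient flow $\dot A_k=-\eta_k\,\partial\mathcal L/\partial A_k$ of either objective, conclusions (a) and (c) of Theorem 3.3 hold, with the suprema taken over all $t\le T$ for which the flow is defined.*

The two propositions are proved in Appendix C.

## 5 Conclusion

We proved that the NTK of MPS converges at initialization and stays constant during training, at arbitrary relative rates of the bond dimensions. The only computation specific to MPS is that of the mean and variance of the initial kernel. The rest applies to any model that is polynomial of bounded degree in standard Gaussian parameters and is trained by (2). For such a model, mean-square convergence of the initial NTK to a deterministic matrix implies convergence throughout training, whenever $I_T$ is bounded in probability.

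## A. Moments of the NTK at Initialization

In this part all tensors are taken at time zero. We use Wick's formula [5] for four centered jointly Gaussian variables:

$$
\mathbb E[z_1z_2z_3z_4]=\mathbb E[z_1z_2]\,\mathbb E[z_3z_4]+\mathbb E[z_1z_3]\,\mathbb E[z_2z_4]+\mathbb E[z_1z_4]\,\mathbb E[z_2z_3].
$$

**Proof of Theorem 3.1.** Let $B=\max_{l,y,z}\sigma_l^2|\kappa_l(y,z)|$, with $y,z$ ranging over $\mathcal X$. By (3) and the triangle inequality in $L^2$, it suffices to show that, at each pair $(x,x')$,

$$
\mathbb E\,G_k=\prod_{l\ne k}\sigma_l^2\kappa_l,\qquad \operatorname{Var}G_k\le(3B^2)^{n-1}\varepsilon^2.\tag{4}
$$

After relabeling the sites cyclically, we may take $k=n$. The Gaussian matrices at different sites are independent, and

$$
\mathbb E\big[M_l(y)_{ij}M_l(z)_{i'j'}\big]=\sigma_l^2\kappa_l(y,z)\,\delta_{ii'}\delta_{jj'}.\tag{5}
$$

Call $a=(a_1,\dots,a_n)$ with $1\le a_l\le D_l$ a *path*, so that there are $N$ paths. Expanding the matrix products gives

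$$
G_n=\frac1N\sum_{\substack{a,b\\ a_1=b_1,\ a_n=b_n}}\ \prod_{l=1}^{n-1}M_l(x)_{a_la_{l+1}}\,M_l(x')_{b_lb_{l+1}}.
$$

By (5), only the $N$ terms with $a=b$ contribute to the mean. This proves the first part of (4).

The square $G_n^2$ is a sum over four paths $a,b,a',b'$. At each site $l<n$, Wick's formula gives a sum over the three pairings $\pi_l$ of these four paths. By (5), the pairing $\pi_l$ forces paired paths to agree at bonds $l$ and $l+1$. It carries a weight $w_l(\pi_l)$ that does not depend on the paths, with $|w_l(\pi_l)|\le B^2$. The constraints at the two ends have the same form, and we record them by setting $\pi_0=\pi_n=\{ab\,|\,a'b'\}$.

The four indices at bond $l$ are now constrained exactly by $\pi_{l-1}$ and $\pi_l$. If these pairings are equal, there are $D_l^2$ choices. If they differ, all four indices must coincide, and there are $D_l$ choices. Dividing by $N^2=\prod_lD_l^2$, we obtain

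$$
\mathbb E\,G_n^2=\sum_{\pi_1,\dots,\pi_{n-1}}\ \prod_{l=1}^{n-1}w_l(\pi_l)\prod_{\substack{1\le l\le n\\ \pi_{l-1}\ne\pi_l}}\frac1{D_l}.
$$

The constant sequence $\pi_l=\pi_0$ contributes $\prod_{l<n}(\sigma_l^2\kappa_l(x,x'))^2=(\mathbb E\,G_n)^2$. Every other sequence leaves $\pi_0$ and returns to it, so it changes at two or more distinct bonds. It therefore contributes at most $B^{2(n-1)}\varepsilon^2$ in absolute value. There are fewer than $3^{n-1}$ such sequences, which proves (4). ∎

## B. From Initialization to Training

We first prove the lemma on Gaussian polynomials, and then the main theorem.

**Proof of Lemma 3.4.** Let $\tau_i\ge\sigma$ be the standard deviation of $Z_i$. The Hermite products

$$
H_\nu(z)=\prod_i\frac{\mathrm{He}_{\nu_i}(z_i/\tau_i)}{\sqrt{\nu_i!}}
$$

are orthonormal for the law of $Z$ and satisfy $\partial_iH_\nu=\tau_i^{-1}\sqrt{\nu_i}\,H_{\nu-e_i}$ (see [14, Chapter 11]). Write $F=\sum_\nu c_\nu H_\nu$, where $\sum_i\nu_i\le q$ in every term. Then

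$$
\mathbb E|\nabla F(Z)|^2=\sum_\nu c_\nu^2\sum_i\frac{\nu_i}{\tau_i^2}\le\frac q{\sigma^2}\,\mathbb E\,F(Z)^2.
$$

Let $\nabla^jF$ be the array of all derivatives $\partial_{i_1}\cdots\partial_{i_j}F$. Each entry is again a polynomial of degree at most $q$, so iterating the inequality gives

$$
\mathbb E|\nabla^jF(Z)|^2\le(q/\sigma^2)^j\,\mathbb E\,F(Z)^2.
$$

Taylor's formula $F(Z+h)=\sum_{j\le q}\nabla^jF(Z)\cdot h^{\otimes j}/j!$ is exact. By Cauchy–Schwarz,

$$
\sup_{|h|\le R}|F(Z+h)|\le\sum_{j=0}^q\frac{R^j}{j!}\,|\nabla^jF(Z)|.
$$

By the triangle inequality, the $L^2$ norm of the right side is at most

$$
\sum_{j\ge0}\frac{(R\sqrt q/\sigma)^j}{j!}\,\|F(Z)\|_{L^2}=e^{R\sqrt q/\sigma}\,\|F(Z)\|_{L^2}.\qquad∎
$$

**Proof of Theorem 3.3.** For $R>0$, put

$$
\Delta_R=\max_{x,x'}\ \sup_{|h|\le R}\big|K(x,x';W(0)+h)-K_\infty(x,x')\big|.
$$

Apply Lemma 3.4 to each polynomial $K(x,x';\cdot)-K_\infty(x,x')$, with $q=2n-2$ and $\sigma=\min_k\sigma_k$. Summing over $x,x'$ and using Theorem 3.1, we get

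$$
\mathbb E\,\Delta_R^2\le C_R\,\varepsilon^2,\tag{6}
$$

where $C_R$ does not depend on the bond dimensions.

Fix $L>0$, and set $\Lambda=(1+\max_xK_\infty(x,x))^{1/2}$ and $R=\Lambda L+1$. Consider the event $E=\{I_T\le L,\ \Delta_R\le1\}$. On $E$, as long as $|W(t)-W(0)|\le R$, we have $|\nabla\Psi_t(x)|^2=K_t(x,x)\le\Lambda^2$ for all $x$. Hence, by (2),

$$
|W(t)-W(0)|\le\int_0^t\Lambda\|d_u\|\,du\le\Lambda L<R.
$$

So the flow cannot reach the boundary of this ball by time $T$. Its vector field is polynomial in $W$ with coefficients integrable in time, so the flow exists on all of $[0,T]$ and stays in the ball.

On $E$, the three quantities in the theorem are now bounded as follows:

- (a) is at most $\Delta_R$, by the definition of $\Delta_R$;
- (b) is at most $L\Delta_R$, by the last identity in (2);
- (c) is at most $R\sqrt\varepsilon$, because $A_k=\eta_k^{1/2}W_k$ and $\eta_k\le\varepsilon$.

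By (6) and Markov's inequality, $\mathbb P(\Delta_R>\lambda\varepsilon)\le C_R/\lambda^2$ for every $\lambda>0$, and

$$
\mathbb P(E^c)\le\mathbb P(I_T>L)+C_R\,\varepsilon^2.
$$

Take the limit in the bond dimensions, then let $\lambda\to\infty$, and finally let $L\to\infty$. All the assertions follow. ∎

## C. Applications and the Hypothesis on the Training Direction

Nothing in this part is used in the proof of the main theorem.

**Proof of Proposition 4.1.** The function $\Psi_0$ is linear in $W_n$. Given the other tensors, it is therefore a centered Gaussian vector with covariance $\widehat\Sigma=\sigma_n^2\kappa_nG_n$. Its characteristic function at $\xi$ is $\mathbb E\exp(-\xi^{\mathsf T}\widehat\Sigma\xi/2)$. The map $z\mapsto e^{-z/2}$ is Lipschitz on $[0,\infty)$, so by (4) this differs from $\exp(-\xi^{\mathsf T}\Sigma\xi/2)$ by $O(\varepsilon)$. ∎

**Proof of Proposition 4.2.** The flow is $\dot W=-\nabla\mathcal L$, and both objectives are nonnegative. The standard energy estimate for gradient flows (see [16]), which here is Cauchy–Schwarz and the chain rule, gives

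$$
|W(t)-W(0)|^2\le t\int_0^t|\dot W|^2\,du=t\,(\mathcal L_0-\mathcal L_t)\le T\mathcal L_0 .
$$

As a function of the outputs, each objective is finite and continuous almost everywhere for the Gaussian law in Proposition 4.1. Thus $\mathcal L_0$ converges in law and is bounded in probability. On the event $\{T\mathcal L_0\le R^2\}$, quantity (a) is at most $\Delta_R$ and quantity (c) is at most $R\sqrt\varepsilon$. Apply (6), take the limit, and let $R\to\infty$. ∎

**The example for Remark 3.5.** Take $n=2$ and $\phi(1)=e_1$, $\phi(2)=e_2$, with $p^{\rm in}$ uniform on $x=(1,1)$ and $x'=(1,2)$. View $W_1^1$, $(W_2^1)^{\mathsf T}$ and $(W_2^2)^{\mathsf T}$ as vectors $u,v,w\in\mathbb R^N$, and let $Y$ be the $3\times N$ matrix with these rows. Then

$$
\Psi(x)=\frac{u\cdot v}{\sqrt N},\qquad \Psi(x')=\frac{u\cdot w}{\sqrt N},\qquad K(x,x)+K(x',x')\ge\frac{|Y|^2}N.
$$

With $\theta=1/(2\sqrt N)$ and the $3\times3$ matrix units $E_{ij}$, define the symmetric matrices

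$$
U=e^{\theta(E_{12}+E_{21})},\qquad V=e^{\theta(E_{13}+E_{31})}.
$$

By (2), a pulse of $d_t(x)$ with integral $\pm1$, during which $d_t(x')=0$, multiplies $Y$ on the left by $U^{\pm1}$. A similar pulse of $d_t(x')$ multiplies it by $V^{\pm1}$.

The matrix $S=UVU^{-1}V^{-1}$ has determinant one. It is not orthogonal, since it maps

$$
VUe_2=(\sinh\theta\cosh\theta,\ \cosh\theta,\ \sinh^2\theta)\quad\text{to the shorter vector}\quad UVe_2=(\sinh\theta,\ \cosh\theta,\ 0).
$$

Hence $Q=S^{\mathsf T}S=V^{-1}U^{-1}VU\,UVU^{-1}V^{-1}$ has an eigenvalue greater than one, and $|Q^jY(0)|\to\infty$ almost surely as $j\to\infty$.

The matrix $Q$ is realized by eight pulses whose integrals cancel at each input. Repeat these pulses $j$ times within $[0,T]$, with $j$ so large that $\mathbb P(|Q^jY(0)|^2>N^2)\ge1/2$. Then $\int_0^Td_t\,dt=0$, and all partial integrals are bounded by $4$, whatever the bond dimensions. Yet $K_T(x,x)+K_T(x',x')>N$ with probability at least $1/2$, so $K_T$ does not converge to $K_\infty$.
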